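# Sharp Recovery of Latent Hierarchies from Inexact Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Syrgkanis, Kakade and Zhang explain language model benchmark scores by a hierarchy of latent capabilities. The models they fit are inexact, meaning that the source variables are dependent, but their identifiability theorem covers only exact models. We extend that theorem to every level of inexactness. For arbitrary linear mechanisms, we bound the ambiguity of the hierarchy from above and below by the same directed-cut quantity. Under a condition weaker than their non-degeneracy assumption, we determine the minimax error up to absolute constants and attain it in polynomial time, without matching components across domains. The squared error has two regimes: it is linear in the inexactness below a threshold, and grows like its square root above it. For exact models, we give a necessary and sufficient condition for identifiability that allows any number of Gaussian sources.

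## 1 Introduction

Benchmark scores of language models are well approximated by a few latent factors. Jin, Syrgkanis, Kakade and Zhang [JSKZ25] model these factors by a linear structural causal model (SCM) whose weights depend on the base model, so that each base model defines a domain. Their main theorem considers $d$ factors on a complete directed acyclic graph (DAG). It assumes $K\ge d$ domains with non-degenerate weights, independent non-Gaussian sources with distinct laws, and exact independent component analysis (ICA). It concludes that their algorithm, Hierarchical Component Analysis (HCA), recovers each factor up to mixing with earlier ones.

Two difficulties separate this theorem from its use. (i) **Dependent sources.** The fitted models have a positive maximum inexactness coefficient (MIC), equal to $0.04$ in the main experiment. The theorem requires MIC zero, as do the results of [JS24, CLW26]. The effect of such violations is left open in [JSKZ25]. (ii) **Unaligned components.** ICA lists the sources in a different order in each domain. HCA tries all $(d!)^K$ alignments, and with positive MIC the correct one need not be determined by the data.

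We address both difficulties, with three results.

1. **Ambiguity at every MIC.** Theorem 1 bounds, from both sides, how far apart two hierarchies explaining the same data can be. It holds for every DAG, every $K\ge2$ and every MIC, with no non-degeneracy assumption.
2. **An optimal algorithm.** Theorem 2 gives an algorithm with cost $O(Kd^3)$ and a matching lower bound. All constants are absolute. At MIC zero it yields the conclusion of [JSKZ25, Theorem 1] under weaker hypotheses.
3. **The exact case.** Theorem 3 characterizes identifiability at MIC zero for arbitrary source laws.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses them. Appendix A reviews earlier work, and Appendices B–D contain the proofs.

### 1.1 Notation

Throughout, $d,K\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Subspaces consist of row vectors, and $\Pi_W$ is the orthogonal projection onto $W$. For $S\subseteq[d]$, let $E_S=\mathrm{span}(e_i:i\in S)$ and $\Pi_S=\Pi_{E_S}$. On subspaces of equal dimension we use the metric
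$$D(W,W')=\|\Pi_W(I-\Pi_{W'})\|_F=\|\Pi_W-\Pi_{W'}\|_F/\sqrt2 .$$
The *displacement* of a set $S$ of size $j$ is
$$\mathrm{disp}(S)=|S\setminus[j]|=D(E_S,E_{[j]})^2\le d/2.$$

## 2 The Inexact Hierarchy Model

The centered observations are $x=Gz$, where $G$ has full column rank $d$. The data determine the column space of $G$. We choose coordinates on it, so that $x\in\mathbb R^d$ and $z=Hx$ with $H$ invertible. The factors are numbered in a topological order.

**Definition 1** (following [JSKZ25]). Let $\alpha\in[0,1]$. In an *$\alpha$-inexact model*, domain $k\in[K]$ satisfies
$$B_kHx=U_k\epsilon^{(k)},\qquad B_k=\Omega_k^{-1/2}(I-A_k).$$
Here $A_k$ is strictly lower triangular, $\Omega_k$ is positive diagonal, and $\epsilon^{(k)}$ has independent unit-variance coordinates. The matrix $U_k$ is invertible, has unit rows, and satisfies $\frac1d\sum_{i\ne j}(U_k)_{ij}^2\le\alpha$. We call $B=(B_k)_k$ the *mechanisms*. The model is *exact* if $\alpha=0$.

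Thus $\alpha$ bounds the MIC. We assume the following everywhere except in Theorem 3.

**Assumption 1.** In each domain of the true model, at most one source is Gaussian.

The ICA unmixing matrix is $M_k=U_k^{-1}B_kH$. Under Assumption 1, an orthogonal matrix $Q$ for which $Q\epsilon^{(k)}$ has independent coordinates is a signed permutation [Com94, Theorem 11]. So the data determine $M_k$ up to the order and signs of its rows.

Choose the signs of the sources so that $(U_k)_{ii}\ge0$. A unit row $u$ with $u_i\ge0$ has $\|u-e_i\|^2=2(1-u_i)\le2(1-u_i^2)$. Hence
$$B_kH=U_kM_k,\qquad \|U_k-I\|_F\le\delta:=\sqrt{2d\alpha}. \tag{1}$$
We do not assume that $\delta$ is small, so $U_k$ may be nearly singular.

The *hierarchy* is the chain of subspaces $V_j=E_{[j]}H$. We measure errors in a reference domain, which can be any domain and is labeled 1:
$$\mathrm{err}(\hat H,H)=\max_j D\big(E_{[j]}\hat HM_1^{-1},\,E_{[j]}HM_1^{-1}\big).$$
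The square of the $j$-th term is $\sum(1-\rho^2)$, summed over the canonical correlations $\rho$ between $(\hat z_1,\dots,\hat z_j)$ and $(z_1,\dots,z_j)$ in that domain. The error vanishes exactly when $\hat HH^{-1}$ is lower triangular, which is the conclusion of [JSKZ25, Theorem 1].

### 2.1 Measuring Heterogeneity

Put
$$L_k=B_kB_1^{-1},\qquad \Delta_k=I-\mathrm{diag}(L_k)^{-1}L_k=\Omega_1^{-1/2}(A_k-A_1)B_1^{-1}.$$
The strictly lower triangular matrix $\Delta_k$ is the change in causal weights, in the units of domain 1. Let $\kappa$ be any upper bound on all the norms $\|L_k\|$ and $\|L_k^{-1}\|$. It compares the domains with one another and places no restriction on the conditioning of $H$, $B_1$ or $U_k$.

**Definition 2.** The *cut weight* of $S\subseteq[d]$ and the *cut profile* of $B$ are
$$c(S)=\max_k\sum_{i\in S,\ j\notin S}(\Delta_k)_{ij}^2,\qquad s(t)=\max\{\mathrm{disp}(S):c(S)\le t\}.$$
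The *adjacent margin* $\beta$ and the *margin* $\gamma$ are
$$\beta=\min_{i<d}\max_k|(\Delta_k)_{i+1,i}|,\qquad \gamma=\min_{j<i}\Big(\frac1{K-1}\sum_{k\ge2}(\Delta_k)_{ij}^2\Big)^{1/2}.$$

The cut weight measures the evidence against placing the factors in $S$ first. A set with positive displacement omits some $i$ and contains $i+1$. For $S=[i-1]\cup\{i+1\}$, only that pair contributes to $c(S)$. Therefore
$$s(t)=0\iff t<\beta^2. \tag{2}$$

**Remark 1.** For the complete DAG, the non-degeneracy assumption of [JSKZ25] says that the $i$-th rows of $B_1,\dots,B_K$ span $E_{[i]}$. This implies $\gamma>0$. Otherwise, for some $j<i$, all these rows would annihilate column $j$ of $B_1^{-1}$, whose $j$-th entry is nonzero. The converse fails, since $\gamma>0$ is possible with two domains.

## 3 Learning Hierarchies from Inexact Models

Consider pairs of $\alpha$-inexact models that generate the same $K$ distributions, where the first has mechanisms $B$ and satisfies Assumption 1. Let $\omega_B(\alpha)$ be the supremum of $\mathrm{err}(H',H)$ over such pairs. It is the ambiguity that remains with unlimited data.

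**Theorem 1.** *For all mechanisms $B$ and all $\alpha\in[0,1]$, with $\delta=\sqrt{2d\alpha}$,*
$$\max\left\{\frac{\delta}{4\kappa^2},\ \sqrt{s\Big(\frac{\delta^2}{2\kappa^4}\Big)}\right\}\ \le\ \omega_B(\alpha)\ \le\ 2\delta+\sqrt{s(32\kappa^4\delta^2)}.$$

The two sides differ only through absolute constants and powers of $\kappa$. The first term comes from tilting the factors and the second from reordering them. The upper bound applies to any fitted model of the form in Definition 1, including one found by HCA, with $\alpha$ the larger of the true and fitted MICs.

### 3.1 Tournament Component Analysis (TCA)

The algorithm takes $\kappa$ and the matrices $M_k$, with rows in any order and with any signs. It does not need $\alpha$ or $\gamma$.

**1. Clipped transfer matrices.** Let $\mathrm{clip}$ replace each singular value above $\kappa$ by $\kappa$. For $k\ge2$, compute
$$T_k=\mathrm{clip}(M_kM_1^{-1}),\qquad T_k'=\mathrm{clip}(M_1M_k^{-1}).$$
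Clipping controls the effect of a nearly singular $U_k$ or $U_1$. It changes nothing when $\alpha=0$.

**2. Pairwise scores.** Compute the nonnegative scores
$$a_k(i,j)^2=\sum_{r}(T'_k)_{ir}^2(T_k)_{rj}^2,\qquad a(i,j)^2=\frac1{K-1}\sum_{k\ge2}a_k(i,j)^2.$$
The sum over $r$ does not depend on the order or signs of the rows of $M_k$, so no alignment is needed.

**3. Ranking.** Let $p_i=|\{j:a(i,j)>a(j,i)\}|$. Output the matrix $\hat H$ that lists the rows of $M_1$ by increasing $p_i$, with ties broken arbitrarily.

The cost is $K-1$ singular value decompositions and $O(Kd^3)$ further operations.

### 3.2 Optimality of TCA

For $u>0$, define
$$\Phi(u)=\delta+\sqrt{\Big\lfloor\min\Big\{\frac d2,\ \frac{u\kappa^2\delta}{\gamma}\Big\}\Big\rfloor}.$$
Let $\mathcal C$ be the class of $\alpha$-inexact models that satisfy Assumption 1, have margin at least $\gamma>0$, and have $\|L_k^{\pm1}\|\le\kappa$ for all $k$.

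**Theorem 2.**

*(a) On every model in $\mathcal C$, TCA satisfies $\mathrm{err}(\hat H,H)\le\Phi(16)$.*

*(b) Let $K\ge3$, $\kappa\ge2$, $\gamma\le1/(72\sqrt d)$ and $\alpha\in(0,1]$. Every estimator, even a randomized one that knows the $K$ distributions, has expected error at least $\Phi(1/17)/27$ on some model in $\mathcal C$. If $K\ge d$, this model can be chosen to satisfy all hypotheses of [JSKZ25, Theorem 1] except exactness of the SCM.*

The last row of each $\Delta_k$ has norm at most $\kappa^2$, so $\gamma\le\kappa^2/\sqrt{d-1}$ always. For bounded $\kappa$, part (b) therefore covers the possible margins up to a constant factor.

For example, fix $\kappa\ge2$ and take $\gamma=1/(72\sqrt d)$. The squared minimax error, divided by $d$, has order $\alpha$ when $\alpha\ll d^{-2}$ and order $\sqrt\alpha$ when $\alpha\gg d^{-2}$. So a small constant MIC permits a small error per factor in every dimension, even though the exact order is lost.

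The same scores handle sparse weight changes, domains that violate the model, and errors in ICA.

**Proposition 1.** *Polynomial-time variants of TCA have the following guarantees.*

*(a) If $\beta>16\kappa^2\delta$, the error is at most $\delta$.*

*(b) For arbitrary mechanisms, the error is at most $\delta+\sqrt{s(256K\rho_d\kappa^4\delta^2)}$, where $1\le\rho_d=O(\log d\log\log d)$.*

*(c) Suppose that at most $q$ unknown domains other than domain 1 supply arbitrary invertible matrices, with $q$ known. Let $\mathcal K$ be the set of remaining indices $k\ge2$. Then Theorem 2(a) holds with $\gamma^2$ replaced by*
$$\min_{j<i}\ \min_{|Q|\le q}\ \frac1{K-1}\sum_{k\in\mathcal K\setminus Q}(\Delta_k)_{ij}^2,$$
*provided this is positive.*

*(d) Suppose that the inputs are invertible estimates $\tilde M_k$ with $\|M_k\tilde M_k^{-1}-P_k\|_F\le\tau\le1$ for signed permutations $P_k$. Then Theorem 2(a) and parts (a)–(c) hold with $\delta$ replaced by $2\delta+\tau$.*

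By Theorem 1 and (2), $\omega_B(\alpha)\ge1$ when $\beta\le\delta/(\sqrt2\kappa^2)$. So for every $B$, the condition in (a) is necessary up to a factor $O(\kappa^4)$.

### 3.3 Exact Models with Gaussian Sources

Call domain $k$ *informative for $i$* if $\epsilon_i^{(k)}$ and $\epsilon_{i+1}^{(k)}$ are not both Gaussian.

**Theorem 3.** *Consider an exact model with arbitrary source laws. All exact models generating the same distributions have the same hierarchy if and only if, for each $i<d$, the weight $(A_k)_{i+1,i}$ takes at least two values among the domains informative for $i$.*

In particular, every second source may be Gaussian in all domains.

## 4 Discussions

**For interpreting a fitted hierarchy:** A small MIC does not by itself certify the order. It must be compared with the weight changes across domains. In the sensitivity analysis of [JSKZ25], adding domains changes the first factor but roughly preserves the span of the first two. A light cut at $S=\{2\}$ would allow this behavior, although we have not tested that explanation on their data.

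**For choosing domains:** It matters how the heterogeneity is spread. If only adjacent entries of the $\Delta_k$ are nonzero, each of size $\beta$, then $s(t)$ jumps from $0$ to $\lfloor d/2\rfloor$ at $t=\beta^2$. If the margin is positive, then $c(S)\ge\gamma^2\mathrm{disp}(S)^2$. In that case $s(t)\le\sqrt t/\gamma$ and the hierarchy degrades gradually.

Some questions remain. Theorem 1 leaves a gap in powers of $\kappa$ for individual mechanisms, and we do not know whether the factor $K\rho_d$ in Proposition 1(b) is needed. Like the theorem they extend, our results concern the hierarchy and do not identify the edges of a sparse graph.

# Appendices

## A Related Work

**Linear causal representation learning.** The strategy of running ICA in each domain and comparing the results comes from [JS24]. Inexact SCMs and the MIC come from [JSKZ25]. The closest later work is [CLW26], which allows source laws that repeat within a domain or vary between domains, and avoids enumerating alignments. Both [JS24] and [CLW26] also recover sparse graphs, but they require independent sources and node-level non-degeneracy. Lee, Jin and Aragam [LJA26] prove finite-sample bounds using logarithmically many unknown multi-node interventions. Our domains have no interventional structure, and the error we study persists with infinite data.

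**Dependence and misspecification.** Exact identification with dependent variables is possible under other structural conditions. Examples are mean independence with observed causal variables [MRSZ26], domains that differ by rescaling [XPMH26], and instruments with sparse loadings [Ni26]. Stability of source separation is studied in [Sch23, BS24], and approximate recovery of a latent subspace in [LZC+26]. We know of no earlier matching bounds for a latent causal hierarchy under inexactness.

**Ordering methods.** Permuting an ICA matrix toward triangular form is the idea behind LiNGAM [SHHK06], and removing one root at a time is used in [SIS+11]. Ranking by wins is classical. Our analysis of Step 3 adapts the comparison between win counts and positions in [CFR10]. The minimax bound uses Le Cam's two-point method.

## B Details of TCA and the Upper Bounds

We label the rows of $M_k$ so that (1) holds. This loses nothing: the scores are unchanged by signed row permutations in domains $k\ge2$, and are only relabeled by those in domain 1.

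### B.1 Perturbation Lemmas

**Lemma 1.** *For every subspace $W$ and invertible $U$, $D(W,WU)\le\|U-I\|_F$.*

*Proof.* For an orthonormal basis $(w_i)$ of $W$,
$$D(W,WU)^2=\sum_i\mathrm{dist}(w_i,WU)^2\le\sum_i\|w_i(U-I)\|^2\le\|U-I\|_F^2.\qquad\square$$

We have $V_jM_1^{-1}=E_{[j]}U_1$. So if $\hat H$ lists the rows of $M_1$ in some order, Lemma 1 gives
$$\mathrm{err}(\hat H,H)\le\delta+\max_S\sqrt{\mathrm{disp}(S)}, \tag{3}$$
where $S$ ranges over the initial segments of that order.

The next lemma is the reason we need no bound on $\|U_k^{-1}\|$.

**Lemma 2.** *Let $T$ be invertible and $UT=LU'$, where $\|L\|\le\kappa$ and $\|U-I\|_F,\|U'-I\|_F\le\delta$. Then $\|\mathrm{clip}(T)-L\|_F\le4\kappa\delta$.*

*Proof.* Write the singular value decomposition as $Tv_r=\sigma_ru_r$, with column vectors $u_r,v_r$. Put $t_r=\min(1,\kappa/\sigma_r)$ and $C=\sum_rt_rv_rv_r^\top$. Then $\mathrm{clip}(T)=TC$, $\|TC\|\le\kappa$ and $\|C\|\le1$. The identity
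$$(T-L)C=L(U'-I)C-(U-I)TC$$
gives $\|(T-L)C\|_F\le2\kappa\delta$. Next,
$$(TC-L)v_r=(T-L)Cv_r-(1-t_r)Lv_r.$$
The last term vanishes if $t_r=1$. If $t_r<1$, then
$$\|(T-L)Cv_r\|=\|\kappa u_r-t_rLv_r\|\ge\kappa(1-t_r)\ge\|(1-t_r)Lv_r\|.$$
In both cases $\|(TC-L)v_r\|\le2\|(T-L)Cv_r\|$. Square and sum over $r$. $\square$

Define the ideal scores by $a_k^*(i,j)^2=\sum_r(L_k^{-1})_{ir}^2(L_k)_{rj}^2$. A summand vanishes unless $j\le r\le i$. Keeping the term $r=i$ gives
$$a_k^*(i,j)\ge|(\Delta_k)_{ij}|\quad\text{and}\quad a_k^*(j,i)=0\qquad\text{for }j<i. \tag{4}$$

**Lemma 3.** *Let $\eta=8\kappa^2\delta$. For every $k\ge2$, $\sum_{i,j}\big(a_k(i,j)-a_k^*(i,j)\big)^2\le\eta^2$.*

*Proof.* By (1), $U_k(M_kM_1^{-1})=L_kU_1$ and $U_1(M_1M_k^{-1})=L_k^{-1}U_k$. Lemma 2 bounds both $\|T_k-L_k\|_F$ and $\|T'_k-L_k^{-1}\|_F$ by $4\kappa\delta$.

By the reverse triangle inequality, it suffices to bound the Euclidean norm, over all $(i,r,j)$, of
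$$(T'_k)_{ir}(T_k)_{rj}-(L_k^{-1})_{ir}(L_k)_{rj}=(T'_k-L_k^{-1})_{ir}(T_k)_{rj}+(L_k^{-1})_{ir}(T_k-L_k)_{rj}.$$
The rows of $T_k$ and the columns of $L_k^{-1}$ have norm at most $\kappa$. So each of the two arrays on the right has norm at most $4\kappa^2\delta$. $\square$

### B.2 The Upper Bound in Theorem 1

Mark the second model by primes. By uniqueness of ICA, $B'_kH'=U'_kP_kM_k$ with $P_k$ a signed permutation and $\|U'_k-I\|_F\le\delta$.

Fix a level $m$ and put $W=E_{[m]}H'$. Define $S_k$ by $E_{S_k}=E_{[m]}P_k$, and let $S=S_1$. Since $WM_k^{-1}=E_{[m]}U'_kP_k$, Lemma 1 gives $D(WM_k^{-1},E_{S_k})\le\delta$. Consequently
$$D(WM_1^{-1},V_mM_1^{-1})\le2\delta+\sqrt{\mathrm{disp}(S)}.$$
It remains to show that $c(S)\le32\kappa^4\delta^2$.

Let $Y_k=W(B_kH)^{-1}$. Then $Y_kU_k=WM_k^{-1}$, so $D(Y_k,E_{S_k})\le2\delta$. Also $Y_kL_k=Y_1$, so $\Pi_{Y_k}L_k=\Pi_{Y_k}L_k\Pi_{Y_1}$. Therefore
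$$\Pi_{S_k}L_k(I-\Pi_S)=\Pi_{S_k}(I-\Pi_{Y_k})L_k(I-\Pi_S)+\Pi_{S_k}\Pi_{Y_k}L_k\Pi_{Y_1}(I-\Pi_S).$$
Each term has Frobenius norm at most $2\kappa\delta$. The same argument applies to $Y_1L_k^{-1}=Y_k$, and we obtain
$$\|\Pi_{S_k}L_k(I-\Pi_S)\|_F\le4\kappa\delta,\qquad\|\Pi_SL_k^{-1}(I-\Pi_{S_k})\|_F\le4\kappa\delta. \tag{5}$$

By (4),
$$\sum_{i\in S,\,j\notin S}(\Delta_k)_{ij}^2\le\sum_r\Big(\sum_{i\in S}(L_k^{-1})_{ir}^2\Big)\Big(\sum_{j\notin S}(L_k)_{rj}^2\Big).$$
For $r\in S_k$, bound the first factor by $\kappa^2$ and use the first inequality in (5). For $r\notin S_k$, bound the second factor by $\kappa^2$ and use the second inequality. The total is at most $32\kappa^4\delta^2$. $\square$

### B.3 Proof of Theorem 2(a)

Define $e(i,j)\ge0$ by $e(i,j)^2=\frac1{K-1}\sum_{k\ge2}(a_k(i,j)-a_k^*(i,j))^2$. Lemma 3 and (4) give $\sum_{i,j}e(i,j)^2\le\eta^2$ and
$$a(i,j)\ge\gamma-e(i,j),\qquad a(j,i)\le e(j,i)\qquad\text{for }j<i. \tag{6}$$

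Call a pair $j<i$ *wrong* if $a(i,j)\le a(j,i)$. By (6), a wrong pair has $e(i,j)^2+e(j,i)^2\ge\gamma^2/2$. So at most $2\eta^2/\gamma^2$ pairs are wrong. With no wrong pairs we would have $p_i=i-1$, and each wrong pair changes at most two counts by one. Hence
$$\sum_i|p_i-(i-1)|\le4\eta^2/\gamma^2.$$

Let $S$ be the initial segment of size $m$ in the output order. The sets $X=S\setminus[m]$ and $Y=[m]\setminus S$ both have size $b=\mathrm{disp}(S)$. Sorting gives $\sum_Xp_i\le\sum_Yp_i$. On the other hand,
$$\sum_{i\in X}i-\sum_{i\in Y}i\ge\sum_{r=1}^b\big[(m+r)-(m+1-r)\big]=b^2.$$
Thus $b^2\le4\eta^2/\gamma^2$, that is, $b\le16\kappa^2\delta/\gamma$. Since $b$ is an integer at most $d/2$, (3) completes the proof. $\square$

### B.4 Proof of Proposition 1

**(a)** Repeatedly remove the remaining index $i$ that minimizes $\max_{k\ge2}\max_j a_k(i,j)$, where $j\ne i$ ranges over the remaining indices. Suppose that the remaining set is $\{r,\dots,d\}$ with $r<d$. By Lemma 3 and (4), index $r$ has value at most $\eta$. Each $i>r$ has value at least $\beta-\eta>\eta$, as seen by taking $j=i-1$. So the indices are removed in the true order, and (3) applies.

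**(b)** Charge an order $a(i,j)^2$ whenever it places $i$ before $j$. Minimizing the total charge is a weighted feedback arc set problem on $d$ vertices. This problem has a polynomial-time approximation with ratio $\rho_d=O(\log d\log\log d)$ [ENSS98].

The true order costs at most $\eta^2$. So every initial segment $S$ of the computed order satisfies $\sum_{i\in S,j\notin S}a_k(i,j)^2\le K\rho_d\eta^2$ for all $k\ge2$. Lemma 3 and (4) give
$$c(S)\le(\sqrt{K\rho_d}+1)^2\eta^2\le256K\rho_d\kappa^4\delta^2.$$
Now apply (3).

**(c)** For each ordered pair, delete the $q$ largest terms from the sum defining $a(i,j)^2$. In the definition of $e(i,j)$, sum only over $\mathcal K$. The first inequality in (6) holds with the modified margin, because at most $q$ terms from $\mathcal K$ are deleted. The second holds because deleting the $q$ largest terms leaves no more than deleting the corrupted ones. The rest of Section B.3 is unchanged.

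**(d)** After relabeling, $M_k=R_k\tilde M_k$ with $\|R_k-I\|_F\le\tau$. Then $B_kH=U_kR_k\tilde M_k$ and $\|U_kR_k-I\|_F\le2\delta+\tau$. The displacement bounds used only (1), so they hold with this value of $\delta$. Finally, $E_S\tilde M_1M_1^{-1}=E_SR_1^{-1}$ is within $\tau$ of $E_S$ by Lemma 1. So (3) holds with $\delta+\tau$ in place of $\delta$. $\square$

## C Lower Bounds

### C.1 Constructing Equivalent Models

Fix independent non-Gaussian sources $\epsilon$ with unit variances and distinct laws. Given invertible matrices $M_k$, let the data in domain $k$ be $x=M_k^{-1}\epsilon$.

**Lemma 4.** *Let $H$ be invertible, let $P$ be a permutation matrix, and let each $\tilde B_k$ be lower triangular with positive diagonal. Suppose that*
$$\tilde B_kH=P(I+F_k)M_k,\qquad\|F_k\|_F^2\le d\alpha.$$
*Let $R_k$ be the diagonal matrix of row norms of $I+PF_kP^\top$. Then $H$ and $B_k=R_k^{-1}\tilde B_k$ define an $\alpha$-inexact model for the data.*

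*Proof.* Take sources $P\epsilon$ and $U_k=R_k^{-1}(I+PF_kP^\top)$, so that $B_kHx=U_kP\epsilon$. If $f_i$ is row $i$ of $PF_kP^\top$, then
$$\sum_{j\ne i}(U_k)_{ij}^2=\mathrm{dist}\big(e_i,\mathrm{span}(e_i+f_i)\big)^2\le\|f_i\|^2.$$
Sum over $i$. $\square$

### C.2 The Lower Bound in Theorem 1

Take the exact model with mechanisms $B$ and $H=B_1^{-1}$. Then $M_k=L_k$, $M_1=I$ and $V_j=E_{[j]}$.

**Tilting.** Let $m=\lfloor d/2\rfloor\ge d/3$. Let $N$ have entry $\theta$ at $(i,m+i)$ for each $i\le m$, and zeros elsewhere. Put $H'=I+N$, $\tilde B_k=L_k$ and $P=I$. The identity in Lemma 4 holds with $F_k=L_kNL_k^{-1}$, and level $m$ gives
$$\mathrm{err}(H',H)^2\ge\frac{m\theta^2}{1+\theta^2}. \tag{7}$$
For $\theta=\sqrt\alpha/\kappa^2\le1$, we have $\|F_k\|_F^2\le\kappa^4m\theta^2\le d\alpha$. The right side of (7) is then at least $\delta^2/(12\kappa^4)$, which proves the first lower bound.

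**Reordering.** Suppose that $c(S)\le\delta^2/(2\kappa^4)=d\alpha/\kappa^4$. Let $P$ list $S$ and then its complement, each in increasing order. Put
$$N_k=\Pi_SL_k(I-\Pi_S),\qquad H'=P,\qquad\tilde B_k=P(L_k-N_k)P^\top.$$
The matrix $\tilde B_k$ is lower triangular with positive diagonal, and the identity in Lemma 4 holds with $F_k=-N_kL_k^{-1}$. Since $(L_k)_{ii}\le\kappa$, we have $\|N_k\|_F^2\le\kappa^2c(S)$ and hence $\|F_k\|_F^2\le d\alpha$. At level $|S|$ the two hierarchies are at distance $\sqrt{\mathrm{disp}(S)}$. Maximizing over $S$ proves the second lower bound. $\square$

### C.3 Proof of Theorem 2(b)

The error is a pseudometric determined by the distribution in domain 1. So if two models in $\mathcal C$ generate the same data, every estimator has expected error at least half their distance on one of them. We construct two such pairs.

**A sign matrix.** For $n$ a power of two, let $\mathsf H_n$ be a Hadamard matrix. Set
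$$J_1=0,\qquad J_{2n}=\begin{pmatrix}J_n&0\\ \mathsf H_n&J_n\end{pmatrix}.$$
Since $\|J_{2n}\|\le\|J_n\|+\sqrt n$, we have $\|J_n\|\le\sqrt n/(\sqrt2-1)$. Choose $d\le n<2d$ and let $J$ be the leading $d\times d$ block of $J_n$. It is strictly lower triangular, has entries $\pm1$ below the diagonal, and satisfies $\|J\|\le4\sqrt d$. With $g=2\gamma$, we get $\|gJ\|\le1/9$.

**The first pair.** Take the exact model with $H=B_1=I$ and $B_k=I+gJ$ for $k\ge2$. Its margin is $2\gamma$, and $\|L_k\|\le10/9$, $\|L_k^{-1}\|\le9/8$.

Apply the tilting construction with $\theta=\sqrt\alpha/5$. Then $\|F_k\|\le1/4$ and $\|F_k\|_F^2\le m\alpha/16<d\alpha$. The diagonal entries of $R_k$ lie in $[3/4,5/4]$, and those of $R_1$ lie in $[1,1.02]$. The second model has
$$L'_k=R_k^{-1}L_kR_1,\qquad\Delta'_k=R_1^{-1}\Delta_kR_1.$$
Thus $\|(L'_k)^{\pm1}\|<2$ and its margin exceeds $\gamma$. Both models lie in $\mathcal C$. By (7), their squared distance is at least $d\alpha/78=\delta^2/156$. Hence the worst-case expected error is at least $\delta/25$.

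**The second pair.** Let $b=\lfloor\min\{d/2,\kappa^2\delta/(17\gamma)\}\rfloor$. We may assume $b\ge1$. We exchange the blocks $I_1=[b]$ and $I_2=[2b]\setminus[b]$. Define
$$J^+=\Pi_{I_2}J\Pi_{I_1},\qquad J^-=(J^+)^\top,\qquad J^0=J-J^+.$$
Then $\|gJ^\pm\|\le1/9$, $\|gJ^0\|\le2/9$ and $\|J^\pm\|_F=b$.

Put $\lambda=\kappa/2\ge1$. Let $\Lambda$ be diagonal with entries $\lambda$ on $I_1$, $\lambda^{-1}$ on $I_2$, and $1$ elsewhere. For $k\ge2$, let $\Lambda_k=\Lambda$ if $k$ is even and $\Lambda_k=\Lambda^{-1}$ if $k$ is odd. The common data are given by
$$M_1=I,\qquad M_k=\Lambda_k(I+gJ^0)\quad(k\ge2).$$

In the $+$ model, let $P=I$ and call the even domains *active*. In the $-$ model, let $P$ exchange the two blocks, keeping the order within each, and call the odd domains $k\ge3$ active. In either model, set $H=P$ and
$$\tilde B_k=\begin{cases}P\Lambda_k(I+gJ^0+gJ^\pm)P^\top&\text{if $k$ is active},\\ PM_kP^\top&\text{otherwise}.\end{cases}$$
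These matrices are lower triangular with positive diagonal. We check the three constraints defining $\mathcal C$.

*Inexactness.* In inactive domains, $F_k=0$. The rows of $(I+gJ^0)^{-1}$ indexed by $I_1$ are supported on $I_1$, and likewise for $I_2$. So $J^\pm(I+gJ^0)^{-1}$ is supported on the same block as $J^\pm$. In active domains, therefore,
$$F_k=g\Lambda_kJ^\pm(I+gJ^0)^{-1}\Lambda_k^{-1}=g\lambda^{-2}J^\pm(I+gJ^0)^{-1}.$$
Using $\|(I+gJ^0)^{-1}\|\le3/2$, we obtain
$$\|F_k\|_F\le\frac{12\gamma b}{\kappa^2}\le\frac{12\delta}{17}<\frac{\delta}{\sqrt2}=\sqrt{d\alpha}.$$

*Conditioning.* Each $F_k$ has zero diagonal and norm at most $1/6$, so the diagonal entries of $R_k$ lie in $[1,1.02]$. Since $B_1=I$, we have $\|L_k\|\le\frac43\lambda<\kappa$ and $\|L_k^{-1}\|\le1.02\cdot\frac32\lambda<\kappa$.

*Margin.* In an active domain, every entry of $\Delta_k$ below the diagonal has magnitude $g$. Since $K\ge3$, at least a third of the domains $k\ge2$ are active. So the squared margin is at least $g^2/3>\gamma^2$.

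At level $b$, the two hierarchies are $E_{I_1}$ and $E_{I_2}$, at distance $\sqrt b$. Combining the two pairs, the worst-case expected error is at least
$$\max\Big\{\frac\delta{25},\frac{\sqrt b}2\Big\}\ge\frac{\delta+\sqrt b}{27}=\frac{\Phi(1/17)}{27}.$$

**Non-degeneracy.** All four models satisfy the three constraints strictly. Keep $H$ and the $M_k$ fixed, and perturb the entries of the $\tilde B_k$ below the diagonal. The matrices $F_k$ and $R_k$ in Lemma 4 vary continuously, so small perturbations remain in $\mathcal C$. They change neither the data nor the hierarchies. If $K\ge d$, a generic perturbation makes every weight nonzero and makes the $i$-th rows span $E_{[i]}$ for every $i$. This proves the last claim. $\square$

## D Proof of Theorem 3

Let $h_i$ and $m_{k,i}$ be the rows of $H$ and $M_k=B_kH$, and put $V_0=\{0\}$. In every domain, $m_{k,1},\dots,m_{k,i}$ span $V_i$.

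We use the Darmois–Skitovich theorem [KLR73, Chapter 3]: if the $\epsilon_r$ are independent and the forms $\sum a_r\epsilon_r$ and $\sum b_r\epsilon_r$ are independent, then $\epsilon_r$ is Gaussian whenever $a_rb_r\ne0$.

**Sufficiency.** A second exact model has $B'_kH'=Q_kM_k$, where $Q_k$ is orthogonal and $Q_k\epsilon^{(k)}$ has independent coordinates. If $\epsilon_r^{(k)}$ is non-Gaussian, column $r$ of $Q_k$ has a single nonzero entry, so one row of $Q_k$ equals $\pm e_r$. For $W=E_{[j]}H'$, the subspace $WM_k^{-1}=E_{[j]}Q_k$ then either contains $e_r$ or is orthogonal to it. This gives the following property.

$(*)$ If $\epsilon_r^{(k)}$ is non-Gaussian and some vector of $W$ has a nonzero coefficient on $m_{k,r}$, then $m_{k,r}\in W$.

Suppose that $W\ne V_j$. The set $\{i:W\cap V_i\ne W\cap V_{i-1}\}$ has size $j$ and differs from $[j]$. So it omits some $i$ and contains $i+1$. Choose $v\in W$ and $t\in\mathbb R$ with $v\in h_{i+1}-th_i+V_{i-1}$. In domain $k$, write
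$$v\in a\,m_{k,i+1}+b\,m_{k,i}+V_{i-1}.$$
Here $a\ne0$, and $b=0$ exactly when $(A_k)_{i+1,i}=t$.

By hypothesis, some domain informative for $i$ has $b\ne0$. By $(*)$, $W$ then contains $m_{k,i}$ or $v-a\,m_{k,i+1}$. Both lie in $V_i\setminus V_{i-1}$, which contradicts $W\cap V_i=W\cap V_{i-1}$.

**Necessity.** Suppose that $(A_k)_{i+1,i}=t$ in all domains informative for $i$, with $t$ arbitrary if there are none. Obtain $H'$ from $H$ by setting $h'_i=h_{i+1}-th_i$ and $h'_{i+1}=h_i$. This changes level $i$ of the hierarchy and no other level.

The plane spanned by $m_{k,i}$ and $m_{k,i+1}$ is a complement of $V_{i-1}$ in $V_{i+1}$, so it meets $E_{[i]}H'$ in a line. Choose an orthogonal matrix $O_k$, acting only on coordinates $i$ and $i+1$, such that row $i$ of $O_kM_k$ lies on that line.

In an informative domain, $O_k$ can be taken to exchange the two coordinates. In any other domain, both sources are standard Gaussian. In either case, $O_k\epsilon^{(k)}$ has independent unit-variance coordinates. The matrix $B'_k=O_kM_k(H')^{-1}$ is invertible and lower triangular, and sign changes make its diagonal positive. This gives an exact model with the same distributions and a different hierarchy. $\square$
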